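# A Short Proof of the Likelihood Asymptotics for Stationary Poisson Threshold Network GARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Pan (2024a) derived the asymptotic theory of the maximum likelihood estimator in the Poisson threshold network GARCH model, with $N$ nodes and $T$ time points, from limit theorems for weakly dependent random fields. This paper gives a short proof whose only imported limit theorem is the martingale central limit theorem. Three of their hypotheses are kept: a compact parameter set with the true value in its interior, a contraction condition, and a uniformly nonsingular information matrix. Under these, the coefficient estimator at the true threshold converges at rate $(NT)^{-1/2}+T^{-1}$, and is asymptotically normal if $N=o(T)$. The threshold is estimated consistently if the two regime coefficients differ. Their assumptions on moments, weak dependence and decay of the network weights are not needed. We also show that the decay assumption implies the information condition when the threshold is at least 2.

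**Keywords:** Count time series, network GARCH, threshold model, maximum likelihood, coupling, martingale.

**MSC 2020 Subject Classification:** Primary 62M10, 62F12; Secondary 60F05.

## 1 Introduction

In an integer-valued GARCH model, a count is conditionally Poisson, with a mean that depends on past counts and on its own past. For a single series, the theory was developed by Ferland et al. (2006), Fokianos et al. (2009) and Davis and Liu (2016), and a threshold was introduced by Wang et al. (2014). Maletz et al. (2024) treat spatial models with a fixed number of locations. Armillotta and Fokianos (2023, 2024) let the network grow and allow contemporaneous dependence between nodes. They use a mixing assumption, and their conditional mean has no feedback term.

The Poisson threshold network GARCH model (PTNGARCH) of Pan and Pan (2024a) combines feedback, an unknown threshold and a growing network. Their main result is the consistency and asymptotic normality of the maximum likelihood estimator (MLE), stated as their Theorems 2 and 3. We know of no proof other than theirs. It assumes that the counts form an $\eta$-weakly dependent random field and transfers this property to the log-likelihood, the score and the Hessian. It then bounds third derivatives and applies the law of large numbers and central limit theorem of Pan and Pan (2024b).

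The proof given here replaces this by three observations.

1. The process forgets its past at a geometric rate that does not depend on the network. Averaging over time therefore gives the law of large numbers, and the score is a martingale. No estimate of spatial dependence is required.
2. The difference between the fitted means at two parameter values solves a linear recursion. It is thus a series of fixed random arrays with nonrandom coefficients, and bounds uniform in the parameter follow from the triangle inequality.
3. One identity for the log-likelihood ratio gives consistency, the rate of convergence and the quadratic expansion. The Hessian and the third derivatives never appear.

Most of the individual devices are known. Coupling Poisson counts to obtain a contraction is used by Neumann (2011) and Doukhan et al. (2012), and by Pan and Pan for stationarity. Restarting a recursion in the remote past is as in Wu and Shao (2004). Bounds uniform in $N$ from the row sums of the weights, and the use of dependence in time, appear in Armillotta and Fokianos (2024). The recursion in item 2 is of a kind familiar from pseudo-linear regression (Ljung, 1977). Reading a panel as one martingale is standard in econometrics (Kuersteiner and Prucha, 2020). The passage from a quadratic expansion to the estimator follows the proof of Theorem 5.23 in van der Vaart (1998). Our contribution is to assemble these into a short proof, together with an identification bound that is uniform in $N$ and in the threshold.

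Section 2 describes the model and its stationary solution. Section 3 states the results on estimation and compares them with those of Pan and Pan. Section 4 deduces the Wald test, and Section 5 concludes. The appendix contains the proofs.

## 2 The model and its stationarity over time

For each network size $N$ under consideration, let $(w_{ij})$ be a nonrandom $N\times N$ matrix with
$$w_{ij}\ge0,\qquad w_{ii}=0,\qquad \sum_jw_{ij}\le1 .$$
Row-normalized adjacency matrices are the main example. Let $\Pi_{it}$, $1\le i\le N$, $t\in\mathbb Z$, be independent Poisson processes of unit intensity. Let $(\mathcal H_t)$ be a filtration such that $(\Pi_{it})_{i\le N}$ is $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$. An array $(X_{it})$ is *predictable* if each $X_{it}$ is $\mathcal H_{t-1}$-measurable.

The parameter is $\nu=(\theta',r)'$, where
$$\theta=(\omega,\alpha^{(1)},\alpha^{(2)},\xi,\beta)'\in\Theta=(0,\infty)\times[0,\infty)^4,\qquad r\in\mathbb Z_+=\{0,1,2,\dots\}.$$
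Put $\psi_\nu(y)=(\alpha^{(1)}1_{\{y\ge r\}}+\alpha^{(2)}1_{\{y<r\}})y$. The PTNGARCH model is
$$y_{it}=\Pi_{it}(\lambda_{it}),\qquad \lambda_{it}=\omega+\psi_\nu(y_{i,t-1})+\xi z_{i,t-1}+\beta\lambda_{i,t-1},\qquad z_{it}=\sum_jw_{ij}y_{jt},\tag{2.1}$$
with $(\lambda_{it})$ nonnegative and predictable. In particular, $y_{1t},\dots,y_{Nt}$ are independent Poisson variables given $\mathcal H_{t-1}$.

The following is the stationarity theorem of Pan and Pan, with moment bounds added.

**Theorem 1.** *Let $\alpha^*=\max\{\alpha^{(1)},\alpha^{(2)},|\alpha^{(1)}r-\alpha^{(2)}(r-1)|\}$, and suppose that*
$$\rho:=\alpha^*+\xi+\beta<1.\tag{2.2}$$
*For each $N$, model (2.1) has exactly one solution with $\sup_{i,t}\mathbb E\lambda_{it}<\infty$. This solution is strictly stationary, and $\sup_{N,i,t}\mathbb E(y_{it}^q+\lambda_{it}^q)<\infty$ for every $q\ge1$.*

## 3 Parameter estimation with large $T$ and $N$

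The data $y_{it}$, $1\le i\le N$, $0\le t\le T$, come from the stationary solution with parameter $\nu_0=(\theta_0',r_0)'$. For an array $X$, write
$$\langle X\rangle=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^TX_{it}.$$
Fix nonrandom, uniformly bounded initial values $\tilde\lambda_{i0}(\nu)=\tilde\lambda_{i0}\ge0$. The fitted means and the log-likelihood are
$$\begin{aligned}\tilde\lambda_{it}(\nu)&=\omega+\psi_\nu(y_{i,t-1})+\xi z_{i,t-1}+\beta\tilde\lambda_{i,t-1}(\nu),\\ \tilde L_{NT}(\nu)&=\langle y\log\tilde\lambda(\nu)-\tilde\lambda(\nu)\rangle .\end{aligned}\tag{3.1}$$

Let $K\subset\Theta$ be the parameter set for $\theta$, and let $R\subset\mathbb Z_+$ be any set of candidate thresholds containing $r_0$. Let $\hat\theta^{(r)}_{NT}$ be a measurable maximizer of $\tilde L_{NT}(\cdot,r)$ over $K$, and let $\hat r_{NT}$ maximize $\tilde L_{NT}(\hat\theta_{NT}^{(r)},r)$ over $R$. The MLE $\hat\nu_{NT}$ consists of $\hat\theta_{NT}^{(\hat r_{NT})}$ and $\hat r_{NT}$. The set $R$ may be infinite, since all thresholds above the largest observation give the same likelihood.

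For $\beta<1$, the stationary version of the fitted mean is
$$\lambda_{it}(\nu)=\sum_{k\ge1}\beta^{k-1}\{\omega+\psi_\nu(y_{i,t-k})+\xi z_{i,t-k}\}.$$
Define
$$\begin{aligned}h_{it}&=\big(1,\ y_{i,t-1}1_{\{y_{i,t-1}\ge r_0\}},\ y_{i,t-1}1_{\{y_{i,t-1}<r_0\}},\ z_{i,t-1},\ \lambda_{i,t-1}\big)',\\ g_{it}&=\sum_{k\ge0}\beta_0^kh_{i,t-k}.\end{aligned}\tag{3.2}$$
Then $\lambda_{it}(\nu_0)=\lambda_{it}=\theta_0'h_{it}$, and termwise differentiation gives $\partial\lambda_{it}(\nu_0)/\partial\theta=g_{it}$. The information matrix is
$$\Sigma_{NT}=\mathbb E\langle gg'/\lambda\rangle.\tag{3.3}$$

**Assumption 3.1.** (a) $K$ is compact and $\theta_0$ lies in its interior. (b) $\nu_0$ satisfies (2.2).

**Assumption 3.2.** The smallest eigenvalue of $\Sigma_{NT}$ is bounded away from zero, uniformly in $N$ and $T$.

The second assumption can be checked from the network.

**Proposition 1.** *Under Assumption 3.1, Assumption 3.2 holds if $r_0\ge2$ and*
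$$\inf_N\frac1N\sum_{i,j}w_{ij}^2>0.\tag{3.4}$$

All limits below are taken along an arbitrary sequence of pairs $(N,T)$ with $T\to\infty$. The size $N$ may diverge or stay bounded.

**Theorem 2.** *Under Assumptions 3.1 and 3.2,*
$$\hat\theta_{NT}^{(r_0)}-\theta_0=O_p\big((NT)^{-1/2}+T^{-1}\big).$$
*If also $\alpha_0^{(1)}\ne\alpha_0^{(2)}$, then $\mathbb P(\hat r_{NT}=r_0)\to1$, and so $\hat\nu_{NT}\overset p\to\nu_0$.*

**Theorem 3.** *Under Assumptions 3.1 and 3.2, if $N=o(T)$, then*
$$\sqrt{NT}\,\Sigma_{NT}^{1/2}\big(\hat\theta_{NT}^{(r_0)}-\theta_0\big)\overset d\to\mathcal N(0,I_5).$$

*Remark.* Assumptions 3.1 and 3.2 are among the hypotheses of Theorem 3 of Pan and Pan (2024a), so that theorem is contained in ours.

Their Theorem 2 does not use Assumption 3.2. It assumes unit row sums and a decay bound $w_{ij}\le C|i-j|^{-b}$ with $b>4$. Choose $k$ with $2C\sum_{l>k}l^{-b}\le1/2$. In each row, at most $2k$ entries then carry at least half of the mass, so $\sum_jw_{ij}^2\ge1/(8k)$ and (3.4) holds.

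Proposition 1 and Theorem 2 therefore give their consistency theorem whenever $r_0\ge2$ and $\alpha_0^{(1)}\ne\alpha_0^{(2)}$. These two conditions are not stated there, but they are necessary for $\nu_0$ to be identified. If $r_0\le1$, the law of the data does not depend on $\alpha_0^{(2)}$. If $\alpha_0^{(1)}=\alpha_0^{(2)}$, it does not depend on $r_0$.

## 4 Hypothesis testing with large $T$ and $N$

Consider $H_0:\Gamma\theta_0=\eta$, where $\Gamma$ is an $s\times5$ matrix of rank $s$. Write $\hat\theta=\hat\theta_{NT}^{(r_0)}$, and set
$$\widehat\Sigma_{NT}=\Big\langle\frac1{\tilde\lambda(\nu)}\frac{\partial\tilde\lambda(\nu)}{\partial\theta}\frac{\partial\tilde\lambda(\nu)}{\partial\theta'}\Big\rangle\Big|_{\theta=\hat\theta,\ r=r_0},$$
$$W_{NT}=NT\,(\Gamma\hat\theta-\eta)'\big(\Gamma\widehat\Sigma_{NT}^{-1}\Gamma'\big)^{-1}(\Gamma\hat\theta-\eta).$$

**Theorem 4.** *Under the hypotheses of Theorem 3, $\widehat\Sigma_{NT}-\Sigma_{NT}\overset p\to0$. If $H_0$ also holds, then $W_{NT}\overset d\to\chi_s^2$.*

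*Remark.* If $\alpha_0^{(1)}\ne\alpha_0^{(2)}$, Theorem 2 allows $r_0$ to be replaced by $\hat r_{NT}$ in Theorems 3 and 4. For a test of $\alpha_0^{(1)}=\alpha_0^{(2)}$, Theorem 4 applies with a threshold fixed in advance. The boundary hypotheses $\beta_0=0$ and $\xi_0=0$ are excluded by Assumption 3.1(a).

## 5 Conclusion

Under compactness, an interior true value, contraction and uniformly nonsingular information, the likelihood theory of the PTNGARCH model follows from a coupling in time, a linear recursion and the martingale central limit theorem. The argument relies on the conditional independence of the nodes in (2.1). It needs no notion of distance between them.

## Appendix A. Proofs of theoretical results

The constants $C,c>0$ may change from line to line. They may depend on the true parameter, on $K$ and on the order of a moment, but not on $N,T,i,t$ or the running parameter $\nu$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For an array $X$, put
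$$\|X\|_q=\sup_{N,\,i,\,t\ge1}\|X_{it}\|_q,\qquad \|X\|_*=(\mathbb E\langle X^2\rangle)^{1/2}.$$
An array has *bounded moments* if $\|X\|_q<\infty$ for every $q$.

We use the following form of the martingale central limit theorem.

**Lemma A.1** (Billingsley, 1995, Theorem 35.12). *For each $n$, let $(\zeta_{nk})_k$ be a finite sequence of square-integrable martingale differences for a filtration $(\mathcal F_{nk})_k$. Suppose that $\sum_k\mathbb E(\zeta_{nk}^2\mid\mathcal F_{n,k-1})\overset p\to1$, and that $\sum_k\mathbb E\zeta_{nk}^21_{\{|\zeta_{nk}|\ge\kappa\}}\to0$ for every $\kappa>0$. Then $\sum_k\zeta_{nk}\overset d\to\mathcal N(0,1)$.*

### A.1 Proof of Theorem 1

For nonnegative, integrable, $\mathcal H_{t-1}$-measurable $\mu,\mu^\circ$ and integers $q\ge1$,
$$\mathbb E|\Pi_{it}(\mu)-\Pi_{it}(\mu^\circ)|=\mathbb E|\mu-\mu^\circ|,\qquad \|\Pi_{it}(\mu)\|_q\le\|\mu\|_q+q.\tag{A.1}$$
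Both follow by conditioning on $\mathcal H_{t-1}$. For the second, a Poisson variable $Y$ with mean $\mu$ satisfies $\mathbb EY^q=\mu\,\mathbb E(Y+1)^{q-1}$, which gives $\mathbb EY^q\le(\mu+q)^q$ by induction.

Each increment $\psi_\nu(m+1)-\psi_\nu(m)$ equals $\alpha^{(1)}$, $\alpha^{(2)}$ or $\alpha^{(1)}r-\alpha^{(2)}(r-1)$. Hence $\psi_\nu$ is $\alpha^*$-Lipschitz on $\mathbb Z_+$, with $\psi_\nu(0)=0$. If two predictable arrays $\lambda,\lambda^\circ$ obey (2.1) from time $t$ to time $t+1$, then (A.1) and $\sum_jw_{ij}\le1$ give
$$\begin{aligned}\max_i\|\lambda_{i,t+1}\|_q&\le\omega+q+\rho\max_i\|\lambda_{it}\|_q,\\ \max_i\mathbb E|\lambda_{i,t+1}-\lambda^\circ_{i,t+1}|&\le\rho\max_i\mathbb E|\lambda_{it}-\lambda^\circ_{it}|.\end{aligned}$$

Let $(\lambda^s_{it},y^s_{it})_{t\ge s}$ follow (2.1) from $\lambda_{is}^s=y_{is}^s=0$. This process is a function of the $\Pi_{ju}$ with $u>s$, so it is independent of $\mathcal H_s$. The first inequality gives $\|\lambda_{it}^s\|_q\le(\omega+q)/(1-\rho)$. The second then gives $\mathbb E|\lambda_{it}^s-\lambda_{it}^{u}|\le C\rho^{t-s}$ for $u\le s\le t$.

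Thus $\lambda_{it}^s$ has a predictable $L^1$ limit $\lambda_{it}$ as $s\to-\infty$. With $y_{it}=\Pi_{it}(\lambda_{it})$,
$$\mathbb E|y_{it}-y_{it}^s|=\mathbb E|\lambda_{it}-\lambda_{it}^s|\le C\rho^{t-s},\qquad t\ge s.\tag{A.2}$$
Equation (2.1) passes to the limit, and so do the moment bounds, by Fatou's lemma. The limit is stationary because $(\lambda_{it}^{t-m},y_{it}^{t-m})_{i\le N}$ is stationary in $t$ for each $m$. Finally, the second inequality shows that any solution with bounded means is the $L^1$ limit of $\lambda^s$. This proves uniqueness. ∎

### A.2 Proof of Proposition 1

From now on Assumption 3.1 is in force, and $\rho$ refers to $\nu_0$. All coordinates of $\theta_0$ are positive. By Theorem 1, $h$ and $g$ have bounded moments.

**Claim A.1.** *Assumption 3.2 holds if and only if there is $c>0$ such that $\|\delta'h\|_*\ge c|\delta|$ for all $\delta\in\mathbb R^5$. In that case $r_0\ge2$.*

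*Proof.* Stationarity and $g_{it}=h_{it}+\beta_0g_{i,t-1}$ give
$$(1-\beta_0)\|\delta'g\|_*\le\|\delta'h\|_*\le2\|\delta'g\|_*.$$
By $\lambda_{it}\ge\omega_0$ and the Cauchy–Schwarz inequality,
$$\omega_0\,\delta'\Sigma_{NT}\delta\le\|\delta'g\|_*^2\le(\delta'\Sigma_{NT}\delta)^{1/2}\big(\mathbb E\langle\lambda(\delta'g)^2\rangle\big)^{1/2}\le C|\delta|(\delta'\Sigma_{NT}\delta)^{1/2}.$$
This proves the equivalence. If $r_0\le1$, the third coordinate of $h$ vanishes, and the bound fails. ∎

**Claim A.2.** *Let $r_0\ge2$. For all $a,b\in\mathbb R$ and all $f:\mathbb Z_+\to\mathbb R$ of at most linear growth,*
$$\operatorname{Var}\big(f(y_{it})+az_{it}+b\lambda_{it}\big)\ge c\sum_{m\in\{r_0-1,r_0\}}(f(m)-f(0))^2+\omega_0a^2\sum_jw_{ij}^2,$$
*where $c$ does not depend on $f,a,b$.*

*Proof.* The variance is at least the mean of the conditional variance given $\mathcal H_{t-1}$. Since $w_{ii}=0$, the variables $y_{it}$ and $z_{it}$ are conditionally independent. With $p_m=e^{-\lambda_{it}}\lambda_{it}^m/m!$, the conditional variance is therefore
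$$\sum_{l<m}p_lp_m(f(m)-f(l))^2+a^2\sum_jw_{ij}^2\lambda_{jt}.$$
Keep the terms with $l=0$ and $m\in\{r_0-1,r_0\}$. For these, Jensen's inequality gives $\mathbb E(p_0p_m)\ge\omega_0^me^{-2\mathbb E\lambda_{it}}/m!\ge c$. ∎

Now assume $r_0\ge2$ and (3.4). Claim A.2, applied at time $t-1$, gives
$$\|\delta'h\|_*^2\ge\langle\operatorname{Var}(\delta'h)\rangle\ge c(\delta_2^2+\delta_3^2+\delta_4^2).$$
The choice $\delta=\theta_0$ shows that $\langle\operatorname{Var}\lambda\rangle\ge c$. For general $\delta$, the display, the triangle inequality and stationarity give
$$\|\delta_1+\delta_5\lambda\|_*\le C\|\delta'h\|_*.$$
The left side is at least $|\delta_5|\langle\operatorname{Var}\lambda\rangle^{1/2}$, and also at least $|\delta_1|-C|\delta_5|$. Hence $|\delta|\le C\|\delta'h\|_*$, and Claim A.1 applies. ∎

### A.3 Proof of Theorem 2

Write $\tilde L=\tilde L_{NT}$, $\tilde\lambda_{it}=\tilde\lambda_{it}(\nu_0)$ and $\underline\omega=\min_K\omega>0$. Put
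$$\tau=(NT)^{-1/2}+T^{-1},\qquad\delta=\theta-\theta_0,\qquad\Delta=|\delta|+1_{\{r\ne r_0\}}.$$
Note that $\Delta$ is bounded. Every $O_p$ or $o_p$ term below is bounded by a random variable of that order which does not depend on $\nu$.

**Reduction to $\beta\le\bar\beta<1$.** For $y\ge0$ and $\mu>0$, we have $y\log\mu-\mu\le y\sqrt\mu-\mu\le(y^2-\mu)/2$. Fix $\bar\beta\in(\beta_0,1)$. If $\beta>\bar\beta$, then $\tilde\lambda_{it}(\nu)\ge\underline\omega\sum_{k<t}\bar\beta^k$, so
$$2\tilde L(\nu)\le\langle y^2\rangle-\underline\omega/(1-\bar\beta)+o(1).$$
Both $\langle y^2\rangle$ and $\tilde L(\nu_0)$ are bounded in $L^1$. Taking $\bar\beta$ near 1 therefore makes the upper limit of the probability that some such $\nu$ has $\tilde L(\nu)\ge\tilde L(\nu_0)$ as small as we wish. It thus suffices to prove Theorems 2–4 when $\beta\le\bar\beta<1$ on $K$.

**The law of large numbers.** Let $\tilde h_{it}$ be $h_{it}$ with its last coordinate replaced by $\tilde\lambda_{i,t-1}$, so that $\tilde\lambda_{it}=\theta_0'\tilde h_{it}$. Put $\tilde g_{it}=\sum_{k=0}^{t-1}\beta_0^k\tilde h_{i,t-k}$, $Z=(h,g)$ and $\tilde Z=(\tilde h,\tilde g)$. Subtracting (3.1) from (2.1) gives
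$$\lambda_{it}-\tilde\lambda_{it}=\beta_0^t(\lambda_{i0}-\tilde\lambda_{i0}),\qquad\text{hence}\qquad\|Z_{it}-\tilde Z_{it}\|_q\le Ct\beta_0^t\quad(t\ge1).\tag{A.3}$$
Both arrays take values in the set $\mathcal D$ of $x\in[0,\infty)^{10}$ with $x_1=1$ and $x_2,x_3\in\mathbb Z_+$.

**Claim A.3.** *Let $F:\mathcal D\to\mathbb R$ satisfy $|F(x)-F(u)|\le C|x-u|(|x|+|u|)^p$ for some $p\ge0$. Then $\langle F(Z)\rangle-\mathbb E\langle F(Z)\rangle$ and $\langle F(\tilde Z)\rangle-\mathbb E\langle F(Z)\rangle$ tend to zero in $L^1$.*

*Proof.* For $t>s$, form $h_{it}^s$ from the restarted process $(\lambda^s,y^s)$ as in (3.2). Put $g_{it}^s=\sum_{k=0}^{t-s-1}\beta_0^kh_{i,t-k}^s$ and $Z^s=(h^s,g^s)$. The moments of $Z^s_{it}$ are bounded uniformly in $s$. The maps $y1_{\{y\ge r_0\}}$ and $y1_{\{y<r_0\}}$ are Lipschitz on $\mathbb Z_+$, so (A.2) and $\beta_0\le\rho$ give
$$\mathbb E|Z_{it}-Z_{it}^s|\le C(t-s)\rho^{t-s}.$$

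Now $Z_{it}^s$ is independent of $Z_{js}$, and $|F(x)-F(u)|^2\le C|x-u|^{1/2}(|x|+|u|)^{2p+3/2}$. Two applications of the Cauchy–Schwarz inequality give, for all nodes $i,j$,
$$|\operatorname{Cov}(F(Z_{it}),F(Z_{js}))|\le C\|F(Z_{it})-F(Z_{it}^s)\|_2\le C\{(t-s)\rho^{t-s}\}^{1/4}.$$
The bound is summable in $t-s$, and the covariances with $t=s$ are bounded. Hence $\operatorname{Var}\langle F(Z)\rangle\le C/T$. Finally, (A.3) gives $\mathbb E\langle|F(Z)-F(\tilde Z)|\rangle\le C/T$. ∎

Since $\theta_0'h\ge\omega_0$ on $\mathcal D$, the claim applies to the entries of $gg'/(\theta_0'h)$. Thus
$$\langle gg'/\lambda\rangle=\Sigma_{NT}+o_p(1),\qquad\langle\tilde g\tilde g'/\tilde\lambda\rangle=\Sigma_{NT}+o_p(1).\tag{A.4}$$

**Bounds uniform in the parameter.** Say that a family of arrays $X(\nu)$ has *size* $\sigma(\nu)$ if it is a countable sum
$$X_{it}(\nu)=\sum_mc_m(\nu)V_{it}^{(m)}$$
with the following two properties:

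- the coefficients are nonrandom, and $|c_m(\nu)|\le C\sigma(\nu)$ for all $m$;
- the arrays $V^{(m)}$ are predictable and free of $\nu$, and $\sum_m\|V^{(m)}\|_q<\infty$ for every $q$.

Then $|X(\nu)|\le\sigma(\nu)G$, where the *envelope* $G=C\sum_m|V^{(m)}|$ is predictable and has bounded moments. By Hölder's inequality, sizes multiply under products. A single predictable array with bounded moments has size 1.

Let $\varepsilon_{it}=y_{it}/\tilde\lambda_{it}-1$.

**Claim A.4.** *If $X(\nu)$ has size $\sigma(\nu)$, then $|\langle\varepsilon X(\nu)\rangle|\le\sigma(\nu)O_p(\tau)$.*

*Proof.* For predictable $V$, write
$$\varepsilon V=(y-\lambda)V/\tilde\lambda+(\lambda-\tilde\lambda)V/\tilde\lambda.$$
The entries of the first array are centred given $\mathcal H_{t-1}$, and conditionally independent across nodes. They are therefore uncorrelated, and their variances are at most $C\|V\|_4^2$. By (A.3), the entries of the second array have $L^1$ norm at most $C\beta_0^t\|V\|_4$. So $\mathbb E|\langle\varepsilon V\rangle|\le C\tau\|V\|_4$. Summing over $m$ gives $\mathbb E\sum_m|\langle\varepsilon V^{(m)}\rangle|\le C\tau$, which proves the claim. ∎

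Let $d_{it}=\tilde\lambda_{it}(\nu)-\tilde\lambda_{it}$. From (3.1), $d_{i0}=0$ and
$$\begin{aligned}d_{it}&=\beta d_{i,t-1}+\tilde e_{it},\\ \tilde e_{it}&=\delta'\tilde h_{it}+(\alpha^{(1)}-\alpha^{(2)})\sum_{l\ge1}\big(1_{\{l\ge r\}}-1_{\{l\ge r_0\}}\big)\,l\,1_{\{y_{i,t-1}=l\}}.\end{aligned}\tag{A.5}$$

This shows that $\tilde e$ has size $\Delta$. Indeed, take as $V^{(1)},V^{(2)},\dots$ the five coordinates of $\tilde h$, followed by the arrays $l1_{\{y_{i,t-1}=l\}}$, $l\ge1$. Since $l1_{\{y=l\}}\le y^3/l^2$, we have $\|V^{(m)}\|_q\le C/m^2$.

It follows that $d_{it}=\sum_{k=0}^{t-1}\beta^k\tilde e_{i,t-k}$ also has size $\Delta$. Its arrays are $\bar\beta^kV_{i,t-k}^{(m)}1_{\{k<t\}}$, with coefficients $(\beta/\bar\beta)^kc_m(\nu)$.

**Claim A.5.** *Let Assumption 3.2 hold, and suppose that $R=\{r_0\}$ or $\alpha_0^{(1)}\ne\alpha_0^{(2)}$. With probability tending to one, $\langle d^2\rangle\ge c\Delta^2$ for all $\nu\in K\times R$.*

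*Proof.* Define $e$ as $\tilde e$, with $h$ in place of $\tilde h$. We first show that $\|e\|_*^2\ge c\Delta^2$. For $r=r_0$ this is Claim A.1. For $r\ne r_0$, write
$$e_{it}=f(y_{i,t-1})+\delta_4z_{i,t-1}+\delta_5\lambda_{i,t-1},\qquad f=\delta_1+\psi_\nu-\psi_{\nu_0}.$$
The integers $r_0-1$ and $r_0$ are positive by Claim A.1. They lie in the same regime of $\psi_\nu$, so $\psi_\nu(m)=am$ at both, with the same $a$. Claim A.2 gives
$$\|e\|_*^2\ge c\{(a-\alpha_0^{(2)})^2+(a-\alpha_0^{(1)})^2\}\ge\tfrac c2(\alpha_0^{(1)}-\alpha_0^{(2)})^2.$$
This suffices because $\Delta$ is bounded.

Next, the arrays in the expansion of $\tilde e$ have the form $V^{(m)}=F_m(\tilde Z)$, with $F_m$ Lipschitz on $\mathcal D$. Expanding the square gives
$$\big|\langle\tilde e^2\rangle-\|e\|_*^2\big|\le C\Delta^2\sum_{m,n}\big|\langle(F_mF_n)(\tilde Z)\rangle-\mathbb E\langle(F_mF_n)(Z)\rangle\big|.$$
The mean of each term tends to zero by Claim A.3, and is at most $C/(mn)^2$. By dominated convergence, the sum is $o_p(1)$. Finally, $\tilde e_{it}=d_{it}-\beta d_{i,t-1}$ and $d_{i0}=0$ give $\langle\tilde e^2\rangle\le4\langle d^2\rangle$. ∎

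**The likelihood ratio.** For $u>-1$, the mean value theorem for integrals gives
$$\log(1+u)=u-\int_0^u\frac{v}{1+v}\,dv=u-\frac{u^2}{2(1+u^*)},$$
with $u^*$ between $0$ and $u$. Taking $u=d_{it}/\tilde\lambda_{it}$, we obtain the identity
$$\tilde L(\nu)-\tilde L(\nu_0)=\langle\varepsilon d\rangle-\tfrac12\langle(1+\varepsilon)d^2/\lambda^*\rangle,\tag{A.6}$$
where $\lambda_{it}^*$ lies between $\tilde\lambda_{it}$ and $\tilde\lambda_{it}(\nu)$.

Let $G$ be the envelope of $d$, and put $B=\tilde\lambda+G\sup_\nu\Delta$. Then $\underline\omega\le\lambda^*\le B$, and $d^2/B$ has size $\Delta^2$. Since $1+\varepsilon\ge0$, identity (A.6) and Claim A.4 give
$$\begin{aligned}\tilde L(\nu)-\tilde L(\nu_0)&\le\langle\varepsilon d\rangle-\tfrac12\langle\varepsilon d^2/B\rangle-\tfrac12\langle d^2/B\rangle\\&\le\Delta\,O_p(\tau)-\tfrac12\langle d^2/B\rangle.\end{aligned}$$

At a maximizer over $K\times R$, the left side is nonnegative, so $\langle d^2/B\rangle\le\Delta\,O_p(\tau)$. On the event of Claim A.5, the Cauchy–Schwarz inequality then yields
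$$c^2\Delta^4\le\langle d^2\rangle^2\le\langle d^2/B\rangle\langle Bd^2\rangle\le\Delta^3\langle BG^2\rangle\,O_p(\tau).$$
As $\langle BG^2\rangle$ has bounded mean, $\Delta=O_p(\tau)$ at the maximizer.

The case $R=\{r_0\}$ is the first assertion of the theorem. The case $\alpha_0^{(1)}\ne\alpha_0^{(2)}$ gives the second, because $\tau\to0$ while $\Delta\ge1$ whenever $r\ne r_0$. ∎

### A.4 Proof of Theorem 3

Fix $r=r_0$, so that $\Delta=|\delta|$. Put $\hat\delta=\hat\theta_{NT}^{(r_0)}-\theta_0$ and $S=\langle\varepsilon\tilde g\rangle$. By Claim A.4, $S=O_p(\tau)$.

**Claim A.6.** $\hat\delta=\Sigma_{NT}^{-1}S+o_p(\tau)$.

*Proof.* By (A.5),
$$d_{it}=\sum_{k=0}^{t-1}\beta^k\delta'\tilde h_{i,t-k}.\tag{A.7}$$
Since $|\beta^k-\beta_0^k|\le k\bar\beta^{k-1}|\delta|$, the family $d-\delta'\tilde g$ has size $|\delta|^2$. Claim A.4 therefore gives
$$\langle\varepsilon d\rangle=\delta'S+|\delta|^2O_p(\tau).$$
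Since $|\lambda^*-\tilde\lambda|\le|d|$, we also have
$$\Big|\frac{d^2}{\lambda^*}-\frac{(\delta'\tilde g)^2}{\tilde\lambda}\Big|\le C|d|^3+C|d-\delta'\tilde g|\,|d+\delta'\tilde g|\le|\delta|^3G_1,$$
where $G_1$ is free of $\theta$ and has bounded moments. By (A.4) and Claim A.4, $\langle(1+\varepsilon)\tilde g\tilde g'/\tilde\lambda\rangle=\Sigma_{NT}+o_p(1)$. Substituting these three estimates in (A.6) gives, uniformly on $K$,
$$\tilde L(\theta,r_0)-\tilde L(\nu_0)=\delta'S-\tfrac12\delta'\Sigma_{NT}\delta+|\delta|^2o_p(1)+|\delta|^3O_p(1).$$

Let $\delta^*=\Sigma_{NT}^{-1}S$. Both $\hat\delta$ and $\delta^*$ are $O_p(\tau)$, and $\theta_0+\delta^*\in K$ with probability tending to one. On that event,
$$\begin{aligned}0&\le\tilde L(\theta_0+\hat\delta,r_0)-\tilde L(\theta_0+\delta^*,r_0)\\&=-\tfrac12(\hat\delta-\delta^*)'\Sigma_{NT}(\hat\delta-\delta^*)+o_p(\tau^2).\end{aligned}$$
Assumption 3.2 gives $\hat\delta-\delta^*=o_p(\tau)$. ∎

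**Claim A.7.** *If $N=o(T)$, then $\sqrt{NT}\,\Sigma_{NT}^{-1/2}S\overset d\to\mathcal N(0,I_5)$.*

*Proof.* By (A.3) and Hölder's inequality,
$$S=\langle(y/\lambda-1)g\rangle+O_p(T^{-1}).$$
The error is negligible, since $\sqrt{NT}/T\to0$. For a unit vector $v\in\mathbb R^5$, put
$$\zeta_{it}=(NT)^{-1/2}(y_{it}/\lambda_{it}-1)\,v'\Sigma_{NT}^{-1/2}g_{it}.$$
Order the pairs $(i,t)$ first by $t$ and then by $i$, and take $\mathcal H_{t-1}\vee\sigma(y_{jt}:j<i)$ as the past of $(i,t)$. By conditional independence of the nodes, the $\zeta_{it}$ are martingale differences. Their conditional variances sum to
$$v'\Sigma_{NT}^{-1/2}\langle gg'/\lambda\rangle\Sigma_{NT}^{-1/2}v,$$
which tends to 1 in probability by (A.4) and Assumption 3.2. Moreover, $\sum_{i,t}\mathbb E\zeta_{it}^4\le C/(NT)$, which implies the Lindeberg condition. Lemma A.1 and the Cramér–Wold device prove the claim. ∎

When $N=o(T)$, we have $\sqrt{NT}\,\tau=1+\sqrt{N/T}\to1$. Claims A.6 and A.7 therefore prove Theorem 3. ∎

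### A.5 Proof of Theorem 4

Differentiating (A.7) gives
$$\frac{\partial\tilde\lambda_{it}(\theta,r_0)}{\partial\theta}=\sum_{k=0}^{t-1}\beta^k\tilde h_{i,t-k}+(0,0,0,0,1)'\sum_{k=1}^{t-1}k\beta^{k-1}\delta'\tilde h_{i,t-k}.$$
This differs from $\tilde g_{it}$ by at most $|\delta|$ times an array that is free of $\theta$ and has bounded moments. Also $|\tilde\lambda(\theta,r_0)-\tilde\lambda|\le|\delta|G$, and all fitted means are at least $\underline\omega$. By Theorem 2 and (A.4),
$$\widehat\Sigma_{NT}=\langle\tilde g\tilde g'/\tilde\lambda\rangle+|\hat\delta|O_p(1)=\Sigma_{NT}+o_p(1).$$

The matrices $\Sigma_{NT}$ are bounded and satisfy Assumption 3.2. Every subsequence therefore has a further subsequence along which they converge to a positive definite $\Sigma$. Along it, under $H_0$, Theorem 3 gives
$$\sqrt{NT}(\Gamma\hat\theta-\eta)\overset d\to\mathcal N(0,\Gamma\Sigma^{-1}\Gamma'),$$
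and Slutsky's lemma gives $W_{NT}\overset d\to\chi_s^2$. The limit does not depend on the subsequence, so the whole sequence converges. ∎

## References

Armillotta, M. and Fokianos, K. (2023). Nonlinear network autoregression. *Annals of Statistics*, 51, 2526–2552.

Armillotta, M. and Fokianos, K. (2024). Count network autoregression. *Journal of Time Series Analysis*, 45, 584–612.

Billingsley, P. (1995). *Probability and Measure*, 3rd edition. Wiley.

Davis, R. A. and Liu, H. (2016). Theory and inference for a class of nonlinear models with application to time series of counts. *Statistica Sinica*, 26, 1673–1707.

Doukhan, P., Fokianos, K. and Tjøstheim, D. (2012). On weak dependence conditions for Poisson autoregressions. *Statistics and Probability Letters*, 82, 942–948.

Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. *Journal of Time Series Analysis*, 27, 923–942.

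Fokianos, K., Rahbek, A. and Tjøstheim, D. (2009). Poisson autoregression. *Journal of the American Statistical Association*, 104, 1430–1439.

Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica*, 88, 2109–2146.

Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22, 539–551.

Maletz, S., Fokianos, K. and Fried, R. (2024). Spatio-temporal count autoregression. arXiv:2404.02982.

Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. *Bernoulli*, 17, 1268–1284.

Pan, Y. and Pan, J. (2024a). Modelling volatility of spatio-temporal integer-valued data with network structure and asymmetry. arXiv:2409.01521.

Pan, Y. and Pan, J. (2024b). Asymptotic theory and inference for non-stationary and non-mixing triangular arrays of random fields. arXiv:2408.07429.

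van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, C., Liu, H., Yao, J.-F., Davis, R. A. and Li, W. K. (2014). Self-excited threshold Poisson autoregression. *Journal of the American Statistical Association*, 109, 777–787.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *Journal of Applied Probability*, 41, 425–436.
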